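# Quasi-Newton Error Feedback beyond 1/T, with the Optimal Linear Rate under the PL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Kamzolov and Takáč combined EF21 with L-BFGS and gave an $\mathcal O(1/T)$ nonconvex rate and a linear rate under the Polyak–Łojasiewicz (PL) condition. Neither bound is better than that of plain EF21. We show that curvature improves both, for every contractive compressor, when it is also used to predict the vectors being compressed.

For nonconvex problems with $\nu$-Hölder Hessians, we obtain the rate $\mathcal O(T^{-(2+2\nu)/(2+\nu)})$ for the squared gradient norm, which is $\mathcal O(T^{-4/3})$ for Lipschitz Hessians. Under the assumptions of the earlier PL theorem, we obtain an expected gap of $\mathcal O(\beta^T)$ for every $\beta>1-\alpha$, where $\alpha$ is the contraction parameter. This factor is free of the condition number, and no method attains a smaller one in all dimensions.

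## 1. Introduction

Error feedback lets federated methods use biased compressors such as Top-$K$. In the guarantees for EF21 [2], the cost of compression multiplies the cost of ill-conditioning. Quasi-Newton methods are designed to remove the second cost. We ask whether they can do so when gradients and curvature both have to pass through the same compressor.

### 1.1. Background

A server and $M$ clients solve

$$\min_{x\in\mathbb R^d}\ f(x):=\tfrac1M\textstyle\sum_{i=1}^M f_i(x),$$

where $\nabla f_i$ is $L_i$-Lipschitz. Write $L=\frac1M\sum_iL_i$ and $\Delta=f(x^0)-\inf f$. If $f$ satisfies the PL condition with constant $\mu$, write $\kappa=L/\mu$.

The sharpened analysis of EF21 in [3] reaches $\|\nabla f\|\le\varepsilon$ in $\mathcal O(L\Delta/(\alpha\varepsilon^2))$ rounds, or in $\mathcal O(\frac\kappa\alpha\ln\frac1\varepsilon)$ rounds under PL. The bounds for EF21+L-BFGS [1, Theorems 4 and 6] have at best the same form, because their stepsize range is contained in that of EF21. Appendix A discusses further work.

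### 1.2. Motivation

EF21 compresses the change in a local gradient, which is proportional to $L_i$ times the step. A curvature model shared by the client and the server predicts most of this change, so only the remainder has to be sent. We use rank-one updates instead of L-BFGS, since their accuracy can be controlled under compression.

Our results, stated precisely in Appendix B, are the following.

- **Nonconvex problems (Theorem 5).** If the local Hessians are $\nu$-Hölder with mean constant $\rho$, the round complexity has leading term
$$\alpha^{-1}(d+\ln M)^{\frac{\nu}{2+\nu}}\rho^{\frac1{1+\nu}}\Delta\,\varepsilon^{-\frac{2+\nu}{1+\nu}}.$$
The case $\nu=0$ needs only the assumptions of [1] and recovers the bound of [3]. Every $\nu>0$ improves the exponent.
- **PL problems (Theorem 7).** With no additional assumption, the coefficient of $\ln(1/\varepsilon)$ falls from $\kappa/\alpha$ to $1/\alpha$. A single run from any starting point converges at every linear rate $\beta>1-\alpha$.
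- **Optimality (Theorem 8).** The factor $1-\alpha$ cannot be improved uniformly in the dimension, even for quadratics with $\kappa=1$.

## 2. A method combining EF21 and rank-one updates

A client quantity written without its index denotes the average, as in $g=\frac1M\sum_i g_i$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

### 2.1. Compressors

A compressor is contractive with parameter $\alpha\in(0,1]$ if

$$\mathbb E\|\mathcal C(u)-u\|^2\le(1-\alpha)\|u\|^2\qquad\text{for all }u\in\mathbb R^d .$$

Its randomness is fresh in each round but may be correlated across clients. Top-$K$ has $\alpha=K/d$.

In one **round**, each client calls $\mathcal C$ at most once and uploads the output together with two control bits. As in [1], broadcasts from the server are not counted.

### 2.2. Review of EF21

EF21 moves a shared estimate $h$ toward a client's private vector $u$ by

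$$h\leftarrow h+\mathcal C(u-h).\tag{1}$$

We build three routines by repeating (1) with $u$ fixed. The control bits carry signs and completion flags.

**Send**$(u_i,h_i,\tau)$. Every client repeats (1) until $\|u_i-h_i\|\le\tau$. The output is $h_i$.

**Shrink**$(u_i,h_i,b_i)$. Here $b_i\ge\|u_i-h_i\|$ is known to the server. Client $i$ repeats (1) until $\|u_i-h_i\|\le b_i/28$. The server interrupts once the unfinished clients carry at most $1/28$ of $\sum_ib_i$. Those clients restore their initial $h_i$ and get $e_i=b_i$, and the others get $e_i=b_i/28$. The output $(h_i,e_i)$ satisfies

$$\|u_i-h_i\|\le e_i,\qquad e\le b/14.\tag{2}$$

**Fit**$(A_i,B_i,\tau_i)$. Here $A_i$ is private, $B_i$ is shared, and both are symmetric. While $\|A_i-B_i\|>\tau_i$, client $i$ does the following:

1. Take a unit eigenvector $z$ of $A_i-B_i$ whose eigenvalue $\lambda$ has the largest modulus, and set $u=\sqrt{|\lambda|}\,z$.
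2. Repeat (1) from $h=0$ until $\|u-h\|\le\|u\|/4$.
3. Update $B_i\leftarrow B_i+\operatorname{sign}(\lambda)\,hh^\top$.

The output is $B_i$. With $h=u$, step 3 would be a greedy symmetric rank-one (SR1) update.

### 2.3. Specification of the method: the algorithms

Let $A_i(x,\sigma)$ be the symmetric part of the matrix with columns $(\nabla f_i(x+\sigma\mathbf 1_j)-\nabla f_i(x))/\sigma$, where $\mathbf 1_j$ is the $j$-th coordinate vector. Let $G>0$ be a known bound on $\max_i\|\nabla f_i(x^0)\|$.

The nonconvex algorithm uses the Hölder constants $\rho_i$ of Assumption 3 and the parameters

$$n=d+\lceil\ln M\rceil,\quad J=\lceil n^{\frac\nu{2+\nu}}\rceil,\quad D=\frac1J\Big(\frac{\varepsilon}{70\rho}\Big)^{\frac1{1+\nu}},\quad \delta_i=\rho_i(nD)^\nu,\quad w_i=\rho_iD^{1+\nu}.$$

It needs symmetric matrices $A_i(x)$ with $\|A_i(x)-\nabla^2f_i(x)\|\le\delta_i$. For $\nu>0$, take $A_i(x,\sigma)$ with $\sigma=nD\,d^{-1/(2\nu)}$, whose error is at most $\sqrt d\,\rho_i\sigma^\nu=\delta_i$. For $\nu=0$, take the zero matrix if $\rho_i\ge L_i$, and otherwise use $d$ Hessian–vector products.

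The clients transmit the running sums $S_i^t=\sum_{k=1}^t\nabla f_i(x^k)$, so that transmission errors telescope.

> **Algorithm 1 (nonconvex case)**
>
> Set $B_i=0$, $v^0=v^{-1}=P^0=0$ and $g_i=\mathrm{Send}(\nabla f_i(x^0),0,w/5)$. For $t\in\{0,-1,-2\}$, set $h_i^t=tg_i$ and $e_i^t=|t|w/5$.
>
> For $t=1,2,\dots$:
>
> 1. If $n$ divides $t-1$, set $B_i\leftarrow\mathrm{Fit}(A_i(x^{t-1}),B_i,\delta_i)$.
> 2. With the prediction $P_i^t=3h_i^{t-1}-3h_i^{t-2}+h_i^{t-3}+\frac12B_i(v^t-v^{t-2})$, find $v^t$ and $\lambda^t\ge0$ such that
> $$P^t-P^{t-1}+18\delta(v^t-v^{t-1})+\lambda^tv^t=0,\quad\|v^t\|\le D,\quad\lambda^t(D-\|v^t\|)=0.\tag{3}$$
> 3. Set $x^t=x^{t-1}+\frac12(v^{t-1}+v^t)$.
> 4. Set $b_i^t=3e_i^{t-1}+3e_i^{t-2}+e_i^{t-3}+\frac32\delta_i\|v^t-v^{t-2}\|+2w_i$ and $(h_i^t,e_i^t)=\mathrm{Shrink}(S_i^t,P_i^t,b_i^t)$.
> 5. If $J$ divides $t$ and $\frac DJ\sum_{k=t-J+1}^t\lambda^k\le\varepsilon/10$, return $\bar x=\frac1J\sum_{k=t-J+1}^tx^k$.

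Since $B$ is symmetric, (3) is the optimality condition for minimizing a quadratic over a ball. It therefore has a solution, which the server finds without communication.

The PL algorithm maintains a bound $a$ on the gradient norm and attempts increasingly large reductions of it. Put $\Gamma=2\kappa Md$.

> **Algorithm 2 (PL case)**
>
> Set $x=x^0$, $a=G$, $g_i=0$ and $B_i=0$. A *cycle* consists of *stages* $\ell=1,2,\dots$. Stage $\ell$ uses $\eta=1/(\Gamma\ell)$:
>
> 1. Set $g_i\leftarrow\mathrm{Send}(\nabla f_i(x),g_i,\eta a/4)$.
> 2. Choose $s\in\arg\min_{\|s\|\le a/\mu}\|g+Bs\|$. In one round, each client reports whether $\|\nabla f_i(x+s)-g_i-B_is\|\le\eta a/2$.
> 3. The stage *succeeds* if all clients report yes and $\|g+Bs\|\le\eta a/2$. In that case set $x\leftarrow x+s$ and $g_i\leftarrow g_i+B_is$.
> 4. Otherwise it *fails*. Set $y=x$ and $e_i=a$, repeat
> $$y\leftarrow y-\tfrac{g}{2L},\qquad(g_i,e_i)\leftarrow\mathrm{Shrink}\big(\nabla f_i(y),\,g_i,\,e_i+\tfrac{L_i}{2L}\|g\|\big)$$
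> $\lceil16\kappa\ln(1/\eta)\rceil$ times, and set $x\leftarrow y$.
> 5. Set $a\leftarrow\eta a$. If the cycle has now had $\lceil d/\kappa\rceil$ failures, set $B_i\leftarrow\mathrm{Fit}(A_i(x,a/\mu),0,\mu\eta^2/8)$ and begin a new cycle.

## 3. Conclusions

Curvature-based prediction improves both guarantees of [1] for arbitrary contractive compressors and heterogeneous clients. Under PL, it attains the best possible asymptotic linear rate.

These results concern communication. The methods store a $d\times d$ matrix per client, compute eigenvectors, and use the problem constants as inputs. We have not tested them numerically, and we do not prove that the nonconvex bound is optimal. Whether limited memory suffices for these rates remains open.

## Appendix A. Related Work

### A.1. Error Feedback in Federated Learning

Error feedback began in [4], where the accumulated messages track a running sum of gradients. Algorithm 1 also uses this idea. EF21 [2] handles heterogeneous data without bounded gradients, and [3] replaces the quadratic mean of the $L_i$ by their arithmetic mean. Tight contraction factors for EF21 on strongly convex problems are given in [5], and they depend on the conditioning.

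Repeating (1) on a fixed target is the multi-round compression of [6]. That paper also proves an $\Omega(1/(\alpha T))$ lower bound for zero-respecting methods in high dimension. Even without compression, Lipschitz gradients alone allow no dimension-free rate better than $1/T$ [7]. This is why our faster nonconvex exponents use $\nu>0$.

### A.2. Newton and Quasi-Newton Methods

FedNL [8] and Newton-3PC [9] learn Hessians from compressed corrections, including rank-one corrections. They obtain local rates free of $\kappa$ under strong convexity and Lipschitz Hessians. The result closest to Theorem 7 is that for Newton-3PC-BC [9]. It sends full gradients with probability $p$ and otherwise predicts them from the Hessian model, an idea we adopt. Its proved local factor is no better than $1-3p/8$. Theorem 7 is global, needs only PL and continuous Hessians, covers every contractive compressor, and gives $1-p$ in this example. A local Newton method with a specific quantizer appears in [10]. The global convex guarantees of [11] use exact gradients.

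For nonconvex problems with Lipschitz Hessians, [12] needs $\mathcal O(\sqrt d\,\varepsilon^{-3/2})$ rounds of uncompressed vectors. In the centralized setting, [13] obtained gradient complexity $\mathcal O(d^{1/4}\varepsilon^{-13/8})$. The bound $d^{1/3}\varepsilon^{-3/2}$ followed, with logarithmic factors in [14] and without them in [15, 16].

Algorithm 1 takes its bounded increments, midpoints and block averages from [17], its implicit model step from [13, 15], and its periodic refresh from [18]. Simulating these methods by sending each gradient to high accuracy would add a logarithmic factor to the leading term. Our predictor for the running sums avoids it, because a constant-factor error reduction per iteration suffices. For $0<\nu<1$, we are not aware of the factor $d^{\nu/(2+\nu)}$ even without compression.

Greedy SR1 updates are studied in [19]. The step of Algorithm 2 is a Levenberg–Marquardt step under an error bound, as in [20]. See [21] for Newton-type methods under PL.

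## Appendix B. Theory

We say that a task *takes $\mathcal O(\Lambda/\alpha)$ rounds* if its duration $R$ satisfies $\mathbb E\exp(\alpha R/2)\le\exp(C\Lambda)$ for an absolute constant $C$. This implies $\mathbb ER\le2C\Lambda/\alpha$. It also implies $R\le2(C\Lambda+z)/\alpha$ with probability at least $1-\exp(-z)$.

**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, and $\inf f>-\infty$.

**Assumption 2.** Each $f_i$ is of class $C^2$.

**Assumption 3.** For some $\nu\in[0,1]$ and $\rho_i>0$, we have $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho_i\|x-y\|^\nu$ for all $x\ne y$.

For $\nu=0$, Assumption 3 follows from the first two with $\rho_i=2L_i$.

Our first statement shows that $\mathcal O(d)$ coarsely transmitted vectors halve the error of a curvature model in operator norm.

**Lemma 4.** *In Fit, client $i$ makes at most $5d\ln(1+\|A_i-B_i\|/\tau_i)$ updates, where $B_i$ is the initial matrix.*

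**Theorem 5.** *Under Assumptions 1–3, Algorithm 1 returns a point with $\|\nabla f(\bar x)\|\le\varepsilon$ with probability one. It takes*

$$\mathcal O\Big(\frac1\alpha\Big[\,n^{\frac\nu{2+\nu}}\,\frac{\rho^{\frac1{1+\nu}}\Delta}{\varepsilon^{\frac{2+\nu}{1+\nu}}}+n\ln\Big(2+\max_i\frac{L_i}{\delta_i}\Big)+\ln\Big(2+\frac G\varepsilon\Big)\Big]\Big)$$

*rounds, where $n=d+\lceil\ln M\rceil$.*

For $\nu=1$ the leading term is $n^{1/3}\sqrt\rho\,\Delta/(\alpha\varepsilon^{3/2})$. This is below the EF21 bound once $\varepsilon\lesssim L^2/(\rho n^{2/3})$.

For $\nu=0$ the leading term is $\rho\Delta/(\alpha\varepsilon^2)$. Thus $L$ is replaced by the mean oscillation of the Hessians, which is at most $2L$ and can be arbitrarily smaller. With $\rho_i=2L_i$ the Fit calls can be omitted, and the proof gives $\mathcal O(\alpha^{-1}[L\Delta\varepsilon^{-2}+\ln(2+MG/\varepsilon)])$.

**Assumption 6.** The function $f$ attains its minimum $f^\star$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$, where $0<\mu\le L$.

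Let $\mathcal X$ be the closed ball of radius $28\kappa G/\mu$ about $x^0$, and define

$$\omega(r)=\max_i\max\{\|\nabla^2f_i(y)-\nabla^2f_i(z)\|:\ y,z\in\mathcal X,\ \|y-z\|\le r\}.$$

By Assumption 2 and compactness, $\omega(r)\to0$ as $r\to0$. Fix any $r>0$ with $\omega(r)\le\mu/(16\Gamma^3)$. Algorithm 2 does not need to know $\omega$, $r$ or $\alpha$.

**Theorem 7.** *Let Assumptions 1, 2 and 6 hold, and let $x_T$ be the value of $x$ in Algorithm 2 after $T$ rounds.*

*(a) For every $\varepsilon\in(0,G)$, reaching $\|\nabla f(x)\|\le a\le\varepsilon$ takes*

$$\mathcal O\Big(\frac1\alpha\min\Big\{\kappa\ln\frac{\Gamma G}\varepsilon,\ \ \ln\frac G\varepsilon+\kappa\ln\Big(1+\frac G{\mu r}\Big)+(\kappa+d)\ln\Gamma\Big\}\Big)\ \text{ rounds.}$$

*(b) For every $\beta\in(1-\alpha,1)$,*

$$\mathbb E\Big[\sup_{T\ge0}\ \beta^{-T}\big(f(x_T)-f^\star\big)\Big]<\infty .$$

*(c) For Top-$K$ with any $K\ge1$, part (b) holds for every $\beta\in(0,1)$, so the convergence is R-superlinear.*

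The first term of the minimum preserves the global EF21 bound, up to the argument of the logarithm. In the second, $\kappa$ and $d$ appear only in terms that do not depend on $\varepsilon$.

Particular compressors can beat $1-\alpha$, as (c) shows. Over the whole class this is impossible.

**Theorem 8.** *Let $\alpha\in(0,1)$, and let $\mathcal C(u)=u$ with probability $\alpha$ and $\mathcal C(u)=0$ otherwise. Consider any randomized method, with unlimited local computation, in which each client calls $\mathcal C$ once per round and uploads the output and $m$ further bits. Let $x_T$ be the server's point after $T$ rounds. For every positive $\beta<(1-\alpha)4^{-m/d}$, there are quadratics with $L_i=\mu=1$ for which*

$$\beta^{-T}\,\mathbb E[f(x_T)-f^\star]\to\infty .$$

With two control bits, the best linear factor in dimension $d$ therefore lies between $(1-\alpha)16^{-1/d}$ and $1-\alpha$. The infimum of the factors attainable in every dimension is exactly $1-\alpha$.

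## Appendix C. Notations, Lemmas and Proofs

### C.1. Communication routines

**Proof of Lemma 4.** Let $E=A_i-B_i$ and $\tau=\tau_i$. Subtracting $\lambda zz^\top$ lowers $\|E\|_*$ by $|\lambda|=\|E\|$. The transmission error satisfies

$$\|uu^\top-hh^\top\|_*\le\|u-h\|(\|u\|+\|h\|)\le\tfrac9{16}|\lambda|.$$

Each update therefore lowers $\phi=\|E\|_*+d\tau$ by at least $\frac7{16}\|E\|$. Before an update, $\|E\|\ge\max\{\tau,\|E\|_*/d\}\ge\phi/(2d)$. Hence $\phi$ contracts by the factor $1-\frac7{32d}\le\exp(-\frac1{5d})$. Initially $\phi\le d(\|E\|+\tau)$, and always $\phi\ge d\tau$. ∎

Give every call a *size* $W$ and a *weight* $\chi$, both determined when the call starts.

| Call | $W$ | $\chi$ |
|---|---|---|
| Send | any bound $\ge\max\{1,\sum_i\lVert u_i-h_i\rVert^2/\tau^2\}$ | $1$ |
| Shrink, or the test round of Algorithm 2 | $1$ | $1$ |
| Fit | $1$ | $1+\ln M+5d\max_i\ln(1+\lVert A_i-B_i\rVert/\tau_i)$ |

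**Lemma 9.** *Let $p,q\in(0,1)$ with $q\ge1-\alpha$, and let $c=28^3/(q^p(1-p))$. The total duration $R$ of a bounded number of adaptively chosen calls satisfies*

$$\mathbb E\Big[q^{-pR}\prod_{\rm calls}W^{-p}c^{-\chi}\Big]\le1.\tag{4}$$

*If $\sum_{\rm calls}(\ln W+\chi)\le\Lambda$ on every run, the calls take $\mathcal O(\Lambda/\alpha)$ rounds. For Top-$K$, (4) holds for every $q\in(0,1)$ with $c=q^{-\lceil d/K\rceil}$.*

**Proof.** Condition on the past and consider a single call, of duration $R'$. Suppose that $\Pr(R'>t)\le Vq^t$ for all integers $t\ge0$, with $V\ge1$. Then $Y=q^{-(R'-1)}$ satisfies $\Pr(Y\ge y)\le\min\{1,V/y\}$. Integration gives

$$\mathbb E\,q^{-pR'}\le\frac{V^p}{q^p(1-p)}.\tag{5}$$

After $t$ repetitions of (1), the expected squared residual is at most $q^t$ times its initial value. For Send, Markov's inequality and a union bound give the tail estimate with $V=W$.

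In Shrink, a client is unfinished after $t$ rounds with probability at most $28^2q^t$. Markov's inequality for the sum of the $b_i$ over unfinished clients gives $V=28^3$.

In Fit, each rank-one transmission has $V=16$. A client needs at most the number $N$ of transmissions allowed by Lemma 4, maximized over $i$, and one more round to report completion. Apply (5) successively and bound the maximum over clients by their sum. This gives $\mathbb Eq^{-pR'}\le Mc^{N+1}\le c^\chi$.

Thus every call satisfies $\mathbb E[q^{-pR'}\mid\text{past}]\le W^pc^\chi$, and the tower property yields (4). Taking $q=\exp(-\alpha)$ and $p=\frac12$ gives $\ln c\le12$, so $\mathbb E\exp(\alpha R/2)\le\exp(12\Lambda)$.

For Top-$K$, recursion (1) is exact after $\lceil d/K\rceil$ rounds, so $R'\le\chi\lceil d/K\rceil$. ∎

### C.2. The nonconvex case

Write $\zeta^t=S^t-P^t$ and $\xi^t=v^t-v^{t-1}$, so that $\zeta^0=\xi^0=0$. The parameter choices give

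$$w\le\delta D,\qquad \max\{w,\ \delta D/J\}\le\rho(JD)^{1+\nu}=\varepsilon/70.\tag{6}$$

**Lemma 10.** *Every Fit call of Algorithm 1 after the first starts with $\|A_i-B_i\|\le4\delta_i$. For all $t,N\ge1$,*

$$\|S_i^t-P_i^t\|\le b_i^t,\qquad b^t\le12\delta D,\qquad\Big(\sum_{t=1}^N(b^t)^2\Big)^{1/2}\le6\delta\Big(\sum_{t=1}^N\|\xi^t\|^2\Big)^{1/2}+6w\sqrt N .$$

**Proof.** Each step has length at most $D$. From one Fit call to the next, $\nabla^2f_i$ therefore changes by at most $\delta_i$. Adding the errors of $A_i$ and of Fit proves the first claim. It also shows that $\|B_i-\nabla^2f_i(x^{t-1})\|\le3\delta_i$ in step 2.

Set $x^{-1}=x^0$, and set $S_i^t=t\nabla f_i(x^0)$ for $t\in\{0,-1,-2\}$. Then $\|S_i^t-h_i^t\|\le e_i^t$ for these $t$. For $t\ge1$,

$$S_i^t-3S_i^{t-1}+3S_i^{t-2}-S_i^{t-3}=\nabla f_i(x^t)-2\nabla f_i(x^{t-1})+\nabla f_i(x^{t-2}).$$

Also $x^t-2x^{t-1}+x^{t-2}=\frac12(v^t-v^{t-2})$. Two Taylor expansions about $x^{t-1}$ show that the right side above is within $2w_i$ of $\frac12\nabla^2f_i(x^{t-1})(v^t-v^{t-2})$. Induction with (2) now gives $\|S_i^t-P_i^t\|\le b_i^t$. In particular, every Shrink call is valid.

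Average the definition of $b_i^t$, use (2), and put $b^t=0$ for $t\le0$. The initial errors contribute at most $w$, so

$$b^t\le\tfrac1{14}(3b^{t-1}+3b^{t-2}+b^{t-3})+\tfrac32\delta\|v^t-v^{t-2}\|+3w.$$

The coefficients of the earlier $b$'s sum to $\frac12$, and the other terms total at most $6\delta D$. Hence $b^t\le12\delta D$ by induction. For the last claim, take Euclidean norms over $t=1,\dots,N$ and use $\|v^t-v^{t-2}\|\le\|\xi^t\|+\|\xi^{t-1}\|$. ∎

**Proof of Theorem 5.** Since $S^t-S^{t-1}=\nabla f(x^t)$, equation (3) becomes

$$\nabla f(x^t)=-18\delta\,\xi^t-\lambda^tv^t+\zeta^t-\zeta^{t-1},\qquad\|\zeta^t\|\le b^t.\tag{7}$$

*Accuracy.* Let $I$ be a block of $J$ consecutive iterations with mean iterate $\bar x$. Summing (7) over $I$ gives

$$\Big\|\frac1J\sum_{t\in I}\nabla f(x^t)\Big\|\le\frac{(36+24)\delta D}{J}+\frac DJ\sum_{t\in I}\lambda^t.$$

Expand each gradient about $\bar x$. The linear terms cancel, so the mean gradient is within $\rho(JD)^{1+\nu}$ of $\nabla f(\bar x)$. If the stopping test holds, (6) gives $\|\nabla f(\bar x)\|\le\frac{61}{70}\varepsilon+\frac1{10}\varepsilon<\varepsilon$.

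*Number of iterations.* Let $z^t=x^t+v^t/2$. Then $z^0=x^0$ and $z^{t-1}=x^t-v^t/2$. By Taylor's formula,

$$f(z^t)-f(z^{t-1})-\langle\nabla f(x^t),v^t\rangle=\int_0^1\frac{1-\theta}4\Big\langle\big[\nabla^2f(x^t+\tfrac\theta2v^t)-\nabla^2f(x^t-\tfrac\theta2v^t)\big]v^t,v^t\Big\rangle d\theta\le wD.$$

Consequently $\sum_{t=1}^N\langle\nabla f(x^t),v^t\rangle\ge-\Delta-NwD$.

Put $V^2=\|v^N\|^2+\sum_{t=1}^N\|\xi^t\|^2$, so that $\sum_{t=1}^N\langle\xi^t,v^t\rangle=V^2/2$. Summation by parts, the Cauchy–Schwarz inequality and Lemma 10 give

$$\sum_{t=1}^N\langle\zeta^t-\zeta^{t-1},v^t\rangle=\langle\zeta^N,v^N\rangle-\sum_{t=1}^{N-1}\langle\zeta^t,\xi^{t+1}\rangle\le6\delta V^2+6w\sqrt N\,V.$$

Now take the inner product of (7) with $v^t$ and sum. Since $\lambda^t\|v^t\|^2=\lambda^tD^2$,

$$D^2\sum_{t=1}^N\lambda^t\le\Delta+NwD-3\delta V^2+6w\sqrt N\,V\le\Delta+NwD+\frac{3Nw^2}\delta\le\Delta+4NwD.$$

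Suppose that $J$ divides $N$ and no test up to iteration $N$ has succeeded. Then $D\sum_{t\le N}\lambda^t>N\varepsilon/10$. Since $w\le\varepsilon/70$, this forces $N<70\Delta/(3D\varepsilon)$. The algorithm therefore makes at most

$$N_{\max}=J+\frac{24\Delta}{D\varepsilon}=J\Big(1+24(70\rho)^{\frac1{1+\nu}}\Delta\,\varepsilon^{-\frac{2+\nu}{1+\nu}}\Big)$$

iterations.

*Number of rounds.* The Shrink calls have total weight at most $N_{\max}$. By Lemma 10, each Fit after the first has weight $\mathcal O(n)$, and there are at most $N_{\max}/n$ of them. The first Fit has weight $\mathcal O(n\ln(2+\max_iL_i/\delta_i))$, because $\|A_i\|\le L_i+\delta_i$. The initial Send has $W=\max\{1,25MG^2/w^2\}$, where $w=\varepsilon/(70J^{1+\nu})$. As $J\le n$, Lemma 9 gives the stated bound. ∎

### C.3. The PL case

We use the standard error bound [22]: every $x$ lies within $\|\nabla f(x)\|/\mu$ of a minimizer. To check the constant, follow the gradient flow $y(t)$ from $x$. While $f(y)>f^\star$, the PL inequality gives $\frac d{dt}\sqrt{f(y)-f^\star}\le-\sqrt{\mu/2}\,\|\dot y\|$. So the flow has length at most $\sqrt{2(f(x)-f^\star)/\mu}\le\|\nabla f(x)\|/\mu$. Its limit is stationary, and hence a minimizer.

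**Lemma 11.** *Algorithm 2 has the following properties.*

*(i) Between stages, $\|\nabla f(x)\|\le a$ and $\|\nabla f_i(x)-g_i\|\le a$ for all $i$.*

*(ii) The successive closed balls with center $x$ and radius $28\kappa a/\mu$ are nested.*

*(iii) If a cycle ends after $\ell_0$ stages with bound $a$, then stage $\ell$ of the next cycle succeeds whenever*

$$\ell\le\min\Big\{\Gamma\ell_0,\ \frac{\mu}{16\Gamma^2\,\omega(28\kappa a/\mu)}\Big\},\qquad\text{where }\mu/0=\infty.\tag{8}$$

**Proof.** Property (i) holds initially. A successful stage preserves it by the tests, and moves $x$ by at most $a/\mu$.

For a failed stage we use the EF21 Lyapunov argument [2]. Let $\gamma=1/(2L)$ and $\Psi=f(y)-f^\star+\gamma e^2$. The Shrink calls are valid by Assumption 1. Smoothness and (2) give, for one repetition,

$$f(y^+)\le f(y)-\tfrac\gamma2\|\nabla f(y)\|^2-\tfrac\gamma4\|g\|^2+\tfrac\gamma2e^2,\qquad(e^+)^2\le\Big(\frac{e+\|g\|/2}{14}\Big)^2\le\frac{e^2}4+\frac{\|g\|^2}{12}.$$

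With the PL inequality and $\kappa\ge1$, these imply

$$\Psi^+\le\big(1-\tfrac1{4\kappa}\big)\Psi-\tfrac\gamma6\|g\|^2.\tag{9}$$

Initially $\Psi\le a^2/\mu$, so at the end $\Psi\le\eta^4a^2/\mu$. Both $\|\nabla f(y)\|^2$ and $e^2$ are then at most $2L\Psi\le2\kappa\eta^4a^2\le(\eta a/M)^2$. Since $e_i\le Me$, property (i) is preserved.

By (9), step $j\ge0$ of a failed stage has length at most $\sqrt{6\gamma\Psi}\le\sqrt{3/(L\mu)}\,a\,(1-\frac1{8\kappa})^j$. The stage thus moves $x$ by at most $14\kappa a/\mu$. Since $\eta\le\frac12$, property (ii) follows.

For (iii), each finite-difference column has error at most $\omega(a/\mu)$. Throughout the ball of (ii) at the end of the cycle, we therefore have

$$\|B_i-\nabla^2f_i(\cdot)\|\le\frac\mu{8\Gamma^2\ell_0^2}+2\sqrt d\,\omega(28\kappa a/\mu).$$

Under (8), this is at most $\mu/(4\Gamma\ell)$. Now let $x,a,\eta$ denote the values in stage $\ell$ of the next cycle. By (ii) and step 1, every $s'$ with $\|s'\|\le a/\mu$ satisfies

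$$\|\nabla f_i(x+s')-g_i-B_is'\|\le\tfrac{\eta a}4+\tfrac{\eta\mu}4\cdot\tfrac a\mu=\tfrac{\eta a}2.$$

So all clients report yes. By (i) and the error bound, one such $x+s'$ is a minimizer of $f$. Averaging over $i$ at that point gives $\|g+Bs\|\le\|g+Bs'\|\le\eta a/2$. ∎

**Proof of Theorem 7.** Number the stages consecutively across cycles. After $k$ stages, let $a_k$ be the bound, $R_k$ the number of rounds, and $U_k$ the total weight of the Shrink and Fit calls. Put $\Pi_k=\ln(G/a_k)\ge k\ln\Gamma$. By Lemma 11(i), each Send may be given size $W=16M/\eta^2$.

Split the first $k$ stages into *segments*, namely the complete cycles and at most one incomplete cycle. Suppose a segment has $\ell$ stages and contributes $\Pi'$ to $\Pi_k$ and $U'$ to $U_k$. Then, for an absolute constant $C$,

$$\Pi'\ge\tfrac\ell2\ln(\Gamma\ell),\qquad U'\le C(\kappa+d)\ln(\Gamma\ell),\qquad U'\le C\kappa\Pi'.\tag{10}$$

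The first bound follows from $\ell!\ge\ell^{\ell/2}$. For the other two, a failure has weight $\mathcal O(\kappa\ln(1/\eta))$, and a segment has at most $\lceil d/\kappa\rceil$ failures. Its Fit call has weight $\mathcal O(d\ln(\Gamma\ell))$, because $\|A_i\|\le\sqrt d\,ML$, and it occurs only if $\ell\ge d/\kappa$. A segment without failures has $U'=0$.

*(a)* Let $k$ be the first stage with $a_k\le\varepsilon$. Then $k\le1+\log_2(G/\varepsilon)$, and

$$\Pi_k\le\ln(G/\varepsilon)+\ln(\Gamma k)=\mathcal O(\ln(\Gamma G/\varepsilon)).$$

The sum of $\ln W+\chi$ over all calls is $\mathcal O(\Pi_k+U_k)$. By (10), $U_k\le C\kappa\Pi_k$, so Lemma 9 gives the first bound.

For the second, let $a_*=\mu r/(28\kappa)$. Segments with $\ell>\Gamma$ have $U'\le2C\Pi'$, because $\Gamma\ge\kappa+d$. The segments with $\ell\le\Gamma$ fall into three groups.

- Those that follow a Fit call and start with $a\le a_*$ have no failures, by (8) and the choice of $r$.
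- Those that end with $a>a_*$ contribute at most $C\kappa\ln(1+G/a_*)$ in total.
- At most one segment remains. It is the one in which $a$ crosses $a_*$, or the first segment if $G\le a_*$. It contributes $\mathcal O((\kappa+d)\ln\Gamma)$.

Adding these contributions and applying Lemma 9 proves (a).

*(b)* We first show that for every $\vartheta>0$ there is a nonrandom $C_\vartheta$ such that

$$k+U_k\le\vartheta\Pi_k+C_\vartheta\qquad\text{for all }k.\tag{11}$$

By (10), there is an $X\ge1$ such that every segment with $\ell>X$ has $\ell+U'\le\vartheta\Pi'$. Cycle $j$ ends with $a\le2^{-j}G$, so the second term in (8) exceeds $X$ from some nonrandom index $j_0$ onward. A cycle can end only with a failure. Hence the lengths of complete cycles satisfy $\ell_{j+1}>\min\{2\ell_j,X\}$ for $j\ge j_0$. At most $j_0+\log_2X+2$ segments therefore have $\ell\le X$. By (10), each contributes a bounded amount to $k+U_k$. This proves (11).

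Choose $q\in(1-\alpha,\beta)$ and $p\in(0,1)$ with $q^p=\beta$. With $c_1=16Mc^2$, inequality (4) gives

$$\mathbb EZ_k\le1,\qquad\text{where } Z_k=\beta^{-R_k}\exp(-2p\Pi_k)\,c_1^{-(k+U_k)}.$$

Apply (11) with $\vartheta=(1-p)/\ln c_1$. Since $\Pi_k\ge k\ln2$,

$$\beta^{-R_k}\exp(-2\Pi_k)\le c_1^{C_\vartheta}\,2^{-(1-p)k}Z_k.$$

If $R_{k-1}\le T<R_k$, then $\|\nabla f(x_T)\|\le a_{k-1}\le\Gamma kG\exp(-\Pi_k)$. The PL inequality now yields

$$\sup_T\ \beta^{-T}\big(f(x_T)-f^\star\big)\le\frac{\Gamma^2G^2c_1^{C_\vartheta}}{2\mu}\sum_{k\ge1}k^2\,2^{-(1-p)k}Z_k .$$

The right side has finite expectation.

*(c)* For Top-$K$, inequality (4) holds for every $q\in(0,1)$. Repeat the proof of (b) with any $q\in(0,\beta)$. ∎

### C.4. The lower bound

**Proof of Theorem 8.** For $\theta$ in the unit ball, take $x^0=0$ and

$$f_1(x)=\tfrac12\|x\|^2-M\langle\theta,x\rangle,\qquad f_i(x)=\tfrac12\|x\|^2\quad(i\ge2).$$

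Then $f(x)-f^\star=\frac12\|x-\theta\|^2$, and only client 1 knows $\theta$. The constants $L_i=\mu=1$ and $G=M$ are valid for every $\theta$.

Choose $0<\sigma<2^{-m/d}$ with $(1-\alpha)\sigma^2>\beta$. Let $\mathcal E_T$ be the event that the compressor of client 1 erases its input in each of the first $T$ rounds. This event has probability $(1-\alpha)^T$.

Fix all random seeds, consistently with $\mathcal E_T$. The server then learns about $\theta$ only through $mT$ bits, so $x_T$ takes at most $2^{mT}$ values as $\theta$ varies. Comparing volumes and averaging over the seeds gives

$$\int\Pr\big(\|x_T-\theta\|\le\sigma^T\mid\mathcal E_T\big)\,d\theta\le(2^m\sigma^d)^T,$$

where $d\theta$ is the uniform probability measure on the unit ball. The right side is summable in $T$. Hence the conditional probability tends to zero for almost every $\theta$. For such a $\theta$ and all large $T$,

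$$\mathbb E[f(x_T)-f^\star]\ge\tfrac14(1-\alpha)^T\sigma^{2T}.$$

Dividing by $\beta^T$ completes the proof. ∎
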